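# Local Search for Approximately Submodular Functions via a Centered Quadratic Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Moon, An and Song (2019) support their black-box adversarial attack with a guarantee for local search on set functions that need not be submodular. Their proof carries an error term through every step of the classical submodular analysis. We give a simpler proof in which no errors accumulate. Adding one quadratic, centered at the local optimum, makes the objective exactly submodular and preserves local optimality. The submodular case then follows from a single walk through the ground set. The argument is self-contained and recovers the original bound with exactly the same error coefficient.

## 1 Introduction

Local search is a basic method for maximizing a set function from value queries. For a non-negative submodular function, Feige et al. (2011) showed that a local optimum or its complement attains a third of the maximum value.

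The loss of a neural network on the vertices of an $\ell_\infty$ ball, however, need not be submodular. Moon et al. (2019, Theorem 1) therefore extended the guarantee to all non-negative set functions, at an additive cost proportional to the *submodularity index*. Their proof imports a lemma of Zhou and Spanos (2016) and derives two more lemmas through three telescoping sums with error terms. It then adds four inequalities and compares the indices of different subsets.

We instead change the function once, at the start. We add a quadratic that offsets every violation of submodularity and vanishes at the local optimum and all of its neighbors. The three approximate lemmas and the comparison of indices are then unnecessary, and the error coefficient is read off from four values of the quadratic.

The result is the full theorem, in a form that also allows negative function values and an arbitrary comparison set. We prove the submodular case too, directly from diminishing returns, so no outside result is used.

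## 2 Related works

**Local search guarantees.** The submodular inequality (Lemma 1 below) is due to Feige et al. (2011). The form that retains the values at the empty set and the ground set appears in Dobzinski and Mor (2015, Claim 2.11). The usual proof shows that a local optimum dominates its subsets and supersets, and then applies the union–intersection form of submodularity twice. We obtain both stages from one inequality about a single step. Its potential is modeled on the double greedy analysis of Buchbinder et al. (2012). For general set functions, the closest work is that of Moon et al. (2019), whose error coefficient reappears in the bound of Liu et al. (2021) for attacks on text.

**Corrections that restore submodularity.** Any set function becomes submodular when a large enough multiple of a strictly submodular function is added (Narasimhan and Bilmes, 2005; Iyer and Bilmes, 2012, Lemma 3.1). Chierichetti et al. (2020, Lemma 5) use a multiple of $(|X|-n/2)^2$, on a ground set of size $n$, under the same pairwise hypothesis as ours. That correction can destroy a local optimum. Ours differs from it by an affine function chosen to preserve the given local optimum, much as a proximal term preserves a stationary point in continuous optimization. Our contribution is this centering, and the observation that it reduces the theorem of Moon et al. to the submodular case without loss.

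## 3 Methods

### 3.1 Problem formulation

Let $V$ be a finite set and $F:2^V\to\mathbb R$ a function to be maximized. Write $\overline X=V\setminus X$, and for $e\notin X$ write
$$\Delta_F(e\mid X)=F(X\cup\{e\})-F(X).$$

**Definition 1.** A set $S$ is a *local optimum* of $F$ if no insertion or deletion of a single element strictly increases its value.

Local search makes strictly improving insertions and deletions until none remains. Its output is thus a local optimum, which is all we need to know about the algorithm.

### 3.2 Approximate submodularity

**Definition 2.** A function $G:2^V\to\mathbb R$ is *submodular* if $\Delta_G(e\mid X)\ge\Delta_G(e\mid Y)$ whenever $X\subseteq Y\subseteq V\setminus\{e\}$.

**Definition 3** (Zhou and Spanos, 2016). The *submodularity index* of $F$ is
$$\lambda_F(L,k)=\min_{\substack{X\subseteq L,\ T\subseteq \overline X\\ |T|\le k}}\Big\{\sum_{e\in T}\Delta_F(e\mid X)-\big(F(X\cup T)-F(X)\big)\Big\}.$$

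We abbreviate $\lambda=\lambda_F(V,2)$. Taking $T=\{e,u\}$ gives the only property of the index used in the proof:
$$\Delta_F(e\mid X)-\Delta_F(e\mid X\cup\{u\})\ge\lambda\qquad\text{for distinct } e,u\notin X. \tag{1}$$

### 3.3 Approximation bound for local search

We begin with the submodular case. It needs no assumption on the sign of the function, which matters because the corrected objective may be negative.

**Lemma 1.** *If $S$ is a local optimum of a submodular function $G:2^V\to\mathbb R$, then for every $C\subseteq V$,*
$$2G(S)+G(\overline S)\ge G(C)+G(\emptyset)+G(V).$$

*Proof.* Given in Appendix A.1.

The main theorem is this lemma applied to $G=F+\lambda q$, where $q$ is the quadratic in (4) below.

**Theorem 1.** *If $S$ is a local optimum of $F:2^V\to\mathbb R$, then for every $C\subseteq V$,*
$$2F(S)+F(\overline S)\ge F(C)+F(\emptyset)+F(V)+\xi\,\lambda_F(V,2), \tag{2}$$
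*where*
$$\xi=\binom{|S\setminus C|}{2}+\binom{|C\setminus S|}{2}+|\overline{S\cup C}|\cdot|S|+|C\setminus S|\cdot|S\cap C|.$$

*Proof.* Given in Appendix A.2.

For non-negative $F$, as assumed by Moon et al. (2019), we may drop $F(\emptyset)+F(V)$. This gives their Theorem 1 and its corollary.

**Corollary 1.** *Suppose that $F\ge0$, that $C$ maximizes $F$, and that local search returns $S$. Then*
$$2F(S)+F(V\setminus S)\ge F(C)+\xi\,\lambda_F(V,2).$$
*In particular, $S$ or $V\setminus S$ has value at least $\frac13\big(F(C)+\xi\,\lambda_F(V,2)\big)$.*

## 4 Conclusion

The local search guarantee for approximately submodular functions is the classical guarantee applied to a corrected objective. Centering the correction at the local optimum lets the classical inequality apply unchanged. It also explains the coefficient $\xi$, which is exactly the amount by which the quadratic $q$ itself violates that inequality.

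## A Proofs

### A.1 Proof of Lemma 1

Walk from $\overline S$ to $S$ by flipping the membership of each element once. Flip first the elements on which $\overline S$ and $C$ differ, so that the walk passes through $C$. Put $\Phi(X)=G(X\cap S)+G(X\cup S)$. We claim that every step $X\to X'$ satisfies
$$\Phi(X')-\Phi(X)\ge\max\{G(X')-G(X),\,0\}. \tag{3}$$

- If the step inserts $e\in S$, the left side is $\Delta_G(e\mid X\cap S)$. By submodularity, this is at least both $\Delta_G(e\mid X)$ and $\Delta_G(e\mid S\setminus\{e\})$.
- If the step deletes $e\notin S$, the left side is $-\Delta_G(e\mid X'\cup S)$. By submodularity, this is at least both $-\Delta_G(e\mid X')$ and $-\Delta_G(e\mid S)$.

In each case the first bound equals $G(X')-G(X)$, and the second is non-negative by local optimality. This proves (3).

Sum (3) along the walk, using the first bound until $C$ is reached and the bound $0$ afterwards:
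$$2G(S)-G(\emptyset)-G(V)=\Phi(S)-\Phi(\overline S)\ge G(C)-G(\overline S).\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Let $z_i(X)=\mathbf 1[i\in X]-\mathbf 1[i\in S]$, which is $1$ on $X\setminus S$, is $-1$ on $S\setminus X$, and is $0$ elsewhere. Summing over unordered pairs of distinct elements of $V$, define
$$q(X)=\sum_{\{i,j\}}z_i(X)z_j(X)=\binom{|S\setminus X|}{2}+\binom{|X\setminus S|}{2}-|S\setminus X|\cdot|X\setminus S|, \tag{4}$$
and set $G=F+\lambda q$.

*The set $S$ is a local optimum of $G$.* If $X$ differs from $S$ in at most one element, then at most one $z_i(X)$ is nonzero. Hence $q(X)=0$ and $G(X)=F(X)$.

*The function $G$ is submodular.* We have $\Delta_q(e\mid X)=\sum_{j\ne e}z_j(X)$, which rises by exactly $1$ when another element $u$ joins $X$. By (1),
$$\Delta_G(e\mid X)-\Delta_G(e\mid X\cup\{u\})=\Delta_F(e\mid X)-\Delta_F(e\mid X\cup\{u\})-\lambda\ge0.$$
So $\Delta_G(e\mid X)$ never increases as $X$ grows within $V\setminus\{e\}$.

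Lemma 1 therefore applies to $G$. Since $q(S)=0$, it reads
$$2F(S)+F(\overline S)\ge F(C)+F(\emptyset)+F(V)+\lambda\big[q(C)+q(\emptyset)+q(V)-q(\overline S)\big].$$
By (4), $q(\emptyset)+q(V)-q(\overline S)=|S|\cdot|\overline S|$, so the bracket equals
$$\binom{|S\setminus C|}{2}+\binom{|C\setminus S|}{2}+|S|\cdot|\overline S|-|S\setminus C|\cdot|C\setminus S|.$$
This is $\xi$, because $|\overline S|=|\overline{S\cup C}|+|C\setminus S|$ and $|S|-|S\setminus C|=|S\cap C|$. $\blacksquare$
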